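# Plateaus in Optimal Power: When More Observations Must Improve an A/B Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample size determination presumes that a modest increase in the sample size improves the operating characteristics of an experiment. Existing justifications rely on regular models and large-sample approximations. In this paper, we examine the presumption for independent and identically distributed observations from an arbitrary model. For arbitrary composite hypotheses and a fixed significance level, we prove that optimal worst-case power can stay at a fixed nontrivial value over order $\sqrt n$ consecutive sample sizes, and never longer. For $N\ge n+C\sqrt n$, moving from $n$ to $N$ observations gains at least $\exp\{-CN/(N-n)\}$. The same guarantee holds jointly for the false discovery rate (FDR) and average power over a fixed number of metrics, provided that the initial rule is fully correct with probability bounded below and uniformly separates scenarios with different true hypotheses. No guarantee polynomial in $(N-n)/n$ is possible. For every small $\eta$, there is a high-dimensional normal model in which a fraction $\eta$ of additional data raises power by at most $\exp(-c\eta^{-1/4})$.

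## 1 Introduction

Online controlled experiments, or A/B tests, are often designed by simulation. The operating characteristics of a decision rule are estimated at a trial sample size, which is then adjusted until criteria for false discoveries and power are met. Hagar and Stevens (2023) made this process economical for tests with several metrics; see also Hagar and Stevens (2025). They showed that logits of posterior probabilities in a normal proxy are asymptotically linear in the sample size, and they extrapolated along fitted lines to control the Bayesian FDR and average power. In their example, a trial size of 12,000 leads to a recommendation of 13,328.

Adjustments of this kind presume that the power curve rises over the relevant range. The proxy supports this presumption for a fixed model that satisfies the Bernstein–von Mises conditions. Simulation is most valuable, however, when such approximations are in doubt. We therefore ask what can be promised without them. Must 10% more data improve a design? How many additional observations can be entirely useless?

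Earlier work addresses neighbouring questions. Le Cam (1974), Helgeland (1982), Mammen (1986), and Axelrod et al. (2024) bounded the value of additional observations from above under dimension conditions, with lower bounds in particular families. Those lower bounds show that *some* decision problem benefits, whereas a designer needs a prescribed problem to benefit. Radner and Stiglitz (1984) showed that the first small amount of information can have no marginal value. Chernick and Liu (2002) documented nonmonotone power for particular binomial tests, and Bousquet et al. (2022) modified classifiers so that more data never increase their risk.

Results on sample complexity operate at a coarser scale. Kazemi et al. (2025) determined the sample size for two simple hypotheses and small error probabilities to within a factor of four. Vera-Sigüenza and Esposito (2026) and Degenne and Serré (2026) studied error exponents for composite hypotheses. The standard model-free way to improve a given test is a majority vote, which triples the sample size. We know of no earlier model-free guarantee of strict improvement from a small fraction of additional data.

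We provide such a guarantee for i.i.d. observations and fixed error rates. Order $\sqrt n$ additional observations always suffice to improve a nontrivial test, and they are sometimes necessary. The guarantee extends to the FDR and average power for rules that are informative in the sense of Section 2. We also show that, for large $n$, the worst-case gain from a small fraction $\eta$ of additional data lies between $\exp(-C/\eta)$ and $\exp(-c\eta^{-1/4})$. The gain is thus always positive, but it can be smaller than any power of $\eta$.

Section 2 introduces our framework. In Section 3, we construct a proxy to independent replications of an experiment from few additional observations. Section 4 uses this proxy to improve the FDR and power. We give two examples with plateaus in Section 5 and discuss open questions in Section 6. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Set-Up

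The observations $Y_1,Y_2,\dots$ are i.i.d. with distribution $P$ on an arbitrary measurable space. One observation may be a visitor with a random group label, or a block with a fixed number of visitors from each group. The *scenario* $P$ belongs to an arbitrary class $\mathcal P$.

There are $K$ metrics. A decision is a pattern of discoveries $d\in\{0,1\}^K$, and we write $M=2^K$. Each scenario has a correct decision $H(P)$, which lists its true alternative hypotheses. A *rule* $\varphi$ at sample size $n$ makes decision $d$ with probability $\varphi_d(Y_1,\dots,Y_n)$. Its sampling distribution is $\pi_d(P)=\mathbb E_P\varphi_d$.

A *loss* is a function $L(P,d)\in[0,1]$ with $L(P,H(P))=0$. The corresponding risk is
$$\operatorname{Risk}_P(\varphi)=\sum_d\pi_d(P)L(P,d).$$
Let $V$, $S$, and $T$ count false discoveries, true discoveries, and true alternatives. The FDR is the risk for the loss $V/\max\{V+S,1\}$. Average power is one minus the risk for the loss $(T-S)/\max\{T,1\}$. Criteria for these quantities may be imposed in every scenario. They may instead be averaged over a design distribution $\Psi$ on $\mathcal P$, as in Hagar and Stevens (2023). Our results cover both choices.

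Some condition is needed, since no amount of data distinguishes unidentifiable hypotheses. For $\kappa\in(0,1)$, we call $\varphi$ **$\kappa$-informative** if

1. $\pi_{H(P)}(P)\ge\kappa$ for every $P\in\mathcal P$, and
2. the total variation distance between $\pi(P)$ and $\pi(P')$ is at least $\kappa$ whenever $H(P)\ne H(P')$.

The second condition holds if each metric's smallest discovery probability under its alternative exceeds its largest under its null by $\kappa$.

When $K=1$, the class $\mathcal P$ splits into a null class $\mathcal P_0$ and an alternative class $\mathcal P_1$. For a level $\alpha$, the optimal power is
$$\operatorname{Pow}(N)=\sup\Big\{\inf_{P\in\mathcal P_1}\mathbb E_P\psi:\ \sup_{P\in\mathcal P_0}\mathbb E_P\psi\le\alpha\Big\},$$
where $\psi$ ranges over randomized tests based on $N$ observations. Any test whose worst-case power exceeds its size by $\kappa$ is $\kappa$-informative.

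### 2.2 A Bottleneck for Replication

Suppose that $h$ additional observations are available, with $h$ much smaller than $n$. We cannot run $\varphi$ on these observations alone. We can run it on many subsamples of size $n$, but these runs share most of their data. Choosing one of them at random reproduces $\pi(P)$ exactly.

Favouring the better subsample decisions would give an improvement, but two difficulties arise. First, we need evidence about the truth that does not inherit the errors of the original sample. Second, the subsamples must disagree often enough for a choice to exist. We now show that both difficulties can be overcome once $h$ is a large multiple of $\sqrt n$.

## 3 A Proxy to Independent Replications

Our first result supplies the evidence. We repeatedly replace a small random portion of the sample with new observations and rerun the rule. Signed weights then extrapolate from these partial replacements to complete replacement.

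**Lemma 1.** *Fix $K$, $\kappa$, and $\delta\in(0,1/2)$. There is a constant $C_0$ with the following property. If $C_0\sqrt n\le h\le n$ and $\varphi$ is $\kappa$-informative, then one can compute a decision $\hat H$ and a real weight $W$ from $Y_1,\dots,Y_n$, $h$ further observations, and auxiliary randomization such that $|W|\le e^{C_0n/h}$ and, for every $P\in\mathcal P$,*
$$\sum_d\mathbb E_P\Big|\,\mathbb E_P\big[W\,\mathbb I\{\hat H=d\}\mid Y_1,\dots,Y_n\big]-\mathbb I\{d=H(P)\}\Big|\le4\delta .$$

We prove Lemma 1 in Appendix A. The conditioning is the important feature: the weighted guess points to the truth even when the original sample is misleading. The Chebyshev extrapolation is related to that of Linial and Nisan (1990) and Borwein et al. (1999), where the scale $\sqrt n$ also appears. Signed extrapolation across noise levels is used in population recovery (Moitra and Saks, 2013) and quantum error mitigation (Temme et al., 2017).

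Our second result supplies the choice between decisions.

**Lemma 2.** *Fix $\delta\in(0,1/2)$. There is a constant $C_0$ with the following property. If $C_0\sqrt n\le h\le n$ and $\varphi$ is any rule, then one can compute a probability vector $(g_d)$ and numbers $F_d\in[0,1]$ from $Y_1,\dots,Y_{n+h}$ and auxiliary randomization such that, for every $P$ and all decisions $d,e$,*

*(a) $\mathbb E_Pg_d=\pi_d(P)$;*

*(b) $g_d\ge e^{-C_0n/h}$ whenever $F_d>0$;*

*(c) $\mathbb E_P[F_dF_e]\ge\pi_d(P)\pi_e(P)-7\delta$.*

We prove Lemma 2 in Appendix B. The number $F_d$ measures whether enough subsamples produce decision $d$. It is nearly increasing as observations are added, and part (c) follows from an approximate form of the inequality of Harris (1960). Our argument adapts the martingale proof of that inequality (see Last and Penrose, 2011) and the entropy argument of Impagliazzo et al. (2014).

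## 4 Guaranteed Improvement of the FDR and Power

Algorithm 1 combines the two lemmas. It starts from a rule with the original sampling distribution and transfers a small, signed amount of probability between decisions that the subsamples make available.

**Algorithm 1** (Improvement with $n+2h$ observations and step size $\lambda_0$)

1. Compute $(g_d)$ and $(F_d)$ from $Y_1,\dots,Y_{n+h}$ using Lemma 2.
2. Compute $(W,\hat H)$ from $Y_1,\dots,Y_n$ and $Y_{n+h+1},\dots,Y_{n+2h}$ using Lemma 1, with independent auxiliary randomization.
3. Return decision $d$ with probability
$$\psi_d=g_d+\lambda_0WF_d\Big(\mathbb I\{\hat H=d\}\sum_eF_e-F_{\hat H}\Big).\tag{1}$$

**Theorem 1.** *Fix $K$, $\kappa$, and $\varepsilon\in(0,1)$. There is a constant $C=C(K,\kappa,\varepsilon)$ with the following property. Let $\mathcal P$ be any class, let $\varphi$ be a $\kappa$-informative rule at sample size $n$, and let $N\ge n+C\sqrt n$. Then there is a rule $\psi$ at sample size $N$ such that, for every $P\in\mathcal P$ and every loss,*
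$$\operatorname{Risk}_P(\psi)\le(1-\lambda)\operatorname{Risk}_P(\varphi)+\lambda\varepsilon,\qquad \lambda=\exp\Big(-\frac{CN}{N-n}\Big).$$

We prove Theorem 1 and its two corollaries in Appendix C. The constant does not depend on the sample space, the number of parameters, or the dependence between metrics. A single rule serves all scenarios and all losses, so the FDR and average power improve together.

**Corollary 1.** *Fix $K$, $\kappa$, and $q,\beta\in(0,1)$. Suppose that a $\kappa$-informative rule at sample size $n$ has FDR at most $q$ and average power at least $1-\beta$, either in every scenario or on average under $\Psi$. There is $C=C(K,\kappa,q,\beta)$ such that, for every $N\ge n+C\sqrt n$, some rule at sample size $N$ satisfies, in the same sense,*
$$\mathrm{FDR}\le q-e^{-CN/(N-n)}\quad\text{and}\quad\text{average power}\ge1-\beta+e^{-CN/(N-n)}.$$

In particular, both criteria can be tightened by any $\rho\le e^{-2C}$ as soon as
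$$N-n\ \ge\ \max\Big\{C\sqrt n,\ \frac{2Cn}{\log(1/\rho)}\Big\}.\tag{2}$$
For large $n$, a small change in the criteria therefore costs a small fraction of the sample, uniformly over models. For a single test, no separate informativeness assumption is needed.

**Corollary 2.** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. There is $C=C(\alpha,\beta)$ such that, for any two classes with $\operatorname{Pow}(n)\ge1-\beta$ and every $N\ge n+C\sqrt n$,*
$$\operatorname{Pow}(N)\ge1-\beta+e^{-CN/(N-n)}.$$

## 5 Two Examples

Throughout this section, $\alpha,\beta>0$ are fixed and $\alpha+\beta<1$. In both examples we construct design distributions $\Psi_0$ on $\mathcal P_0$ and $\Psi_1$ on $\mathcal P_1$. We bound the $\Psi_1$-averaged power of every test whose $\Psi_0$-averaged size is at most $\alpha$. Such a bound also applies to $\operatorname{Pow}(N)$.

The first example has an exact plateau.

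**Theorem 2.** *For every $n$, there are classes $\mathcal P_0,\mathcal P_1$ and distributions $\Psi_0,\Psi_1$ on them such that*

*(a) a test at sample size $n$ has size $\alpha$ in every null scenario and power $1-\beta$ in every alternative scenario;*

*(b) if $n\le N\le n+\min\{\alpha,\beta\}\sqrt n-1$, every test at sample size $N$ with averaged size at most $\alpha$ has averaged power at most $1-\beta$.*

We prove Theorem 2 in Appendix D. Each scenario contains an arc on a circle, of length $\alpha$ under the null and $1-\beta$ under the alternative. Additive secret sharing (cf. Shamir, 1979) ensures that the sample reveals the arc only in a small random window. Additional observations widen the window and may expose an endpoint of the arc. Endpoints are equally likely under both hypotheses, so nothing is gained.

Theorem 2 and Corollary 2 determine the order of the longest plateau. Let $L_n$ be the largest $h$ for which some testing problem has $\operatorname{Pow}(n)=\operatorname{Pow}(n+h)=1-\beta$. For all large $n$,
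$$\min\{\alpha,\beta\}\sqrt n-2\ \le\ L_n\ \le\ C(\alpha,\beta)\sqrt n .$$

The second example shows that a near-plateau can cover a fixed fraction of the sample, even when the normal proxy is exact.

**Theorem 3.** *There are $c,\eta_0>0$, depending only on $\alpha$ and $\beta$, with the following property. For every $\eta\in(0,\eta_0)$, there are a dimension $J$ with $\log J=O(\eta^{-5/4})$, finite sets $\Theta_0,\Theta_1\subset\mathbb R^J$, and distributions $\Psi_0,\Psi_1$ on them such that, for every $n$ and observations $Y_i\sim\mathcal N(\theta,nI_J)$,*

*(a) the test at sample size $n$ that rejects when some coordinate of the sample mean exceeds a suitable common threshold has size at most $\alpha$ on $\Theta_0$ and power at least $1-\beta$ on $\Theta_1$;*

*(b) if $N\le(1+\eta)n$, every test at sample size $N$ with averaged size at most $\alpha$ has averaged power at most $1-\beta+\exp(-c\eta^{-1/4})$.*

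We prove Theorem 3 in Appendix E. The alternative produces more coordinates far above the threshold. Near the threshold, the two hypotheses produce almost identical distributions, and many uninformative coordinates conceal the differences further below. Additional data resolve only the band in which the hypotheses agree. The construction combines sparse normal mixtures (Donoho and Jin, 2004) with moment matching (Lepski et al., 1999). Quadratically spaced nodes were used for a related purpose by Špalek (2008).

Theorem 3 shows that the term $n/\log(1/\rho)$ in (2) cannot be replaced by $o\{n/\log^4(1/\rho)\}$. It also rules out any positive, model-free slope for the logit of optimal power against $N/n$. This is consistent with the theory of Hagar and Stevens (2023), which fixes the model and lets $n$ grow.

Both examples carry over to their design criteria. We append one metric whose alternative is always true and one whose alternative is always false. Deciding these two metrics correctly never increases either loss. Under $\Psi=w\Psi_0+(1-w)\Psi_1$, a test of the remaining metric with averaged errors $\alpha$ and $\beta$ then gives Bayesian FDR $w\alpha/2$ and average power $1-(1-w)\beta/2$. The choice $(w,\alpha,\beta)=(1/3,0.3,0.6)$ places both plateaus at a Bayesian FDR of 0.05 and an average power of 0.8.

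## 6 Discussion

We have determined, up to constants, how many additional i.i.d. observations are needed to guarantee a strict improvement in an arbitrary testing problem with fixed nontrivial error rates. The answer is order $\sqrt n$. For informative rules and a fixed number of metrics, the same number improves the FDR and average power together.

The size of the improvement is not completely determined. For small $\eta$ and $n\ge C/\eta^2$, the logarithm of the reciprocal of the worst-case gain lies between $c\eta^{-1/4}$ and $C\eta^{-1}$. We do not know the correct exponent.

Our results concern the best available rule, and they do not assert that a particular posterior-threshold rule improves. Algorithm 1 is an existence argument with large constants. The examples are deliberately unfavourable, and the normal example requires a very large dimension. Further work could identify conditions on a design that exclude near-plateaus and can be checked by simulation. Theorem 3 shows that normality alone is not such a condition.

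## Appendix A: Proof of Lemma 1

**A guess from independent replications.** Let $j=\lceil M/(\kappa\delta)^2\rceil$. Given decisions $d_1,\dots,d_j$, let $\Gamma(d_1,\dots,d_j)$ be a decision $d$ for which the set $\{\pi(P):H(P)=d\}$ is nearest in total variation to their empirical distribution.

For i.i.d. draws from $\pi(P)$, the expected distance between the empirical distribution and $\pi(P)$ is at most $\frac12\sqrt{M/j}$. The guess is correct when this distance is below $\kappa/2$. By Markov's inequality, $\Gamma$ errs with probability at most $\delta$.

**Extrapolation.** Choose a constant $A\ge1$ with $2jM^je^{-2\sqrt A}\le\delta$, and set
$$\zeta=\frac{h}{8jn},\qquad r=\lceil A/\zeta\rceil,\qquad s=\zeta/r .$$
Let $U$ be the Markov operator on $L^2(P^n)$ that replaces each coordinate independently, with probability $s$, by a new draw from $P$. On the degree-$k$ part of the orthogonal Hoeffding (1948) decomposition, $U$ acts as multiplication by $(1-s)^k$.

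With $\mathsf T_r$ the Chebyshev polynomial, define
$$p(y)=\frac{\mathsf T_r\{2y/(1-s)-1\}}{\mathsf T_r\{(1+s)/(1-s)\}}=\sum_{l=0}^rc_ly^l .$$
We have $p(1)=1$. The denominator is at least
$$\frac12\Big(\frac{1+\sqrt s}{1-\sqrt s}\Big)^r\ge\frac12e^{2r\sqrt s}\ge\frac12e^{2\sqrt A},$$
so $|p|\le2e^{-2\sqrt A}$ on $[0,1-s]$. The operator $Q=p(U)$ therefore satisfies
$$\|Q\|\le1,\qquad\|Q-\mathbb E_P\|\le2e^{-2\sqrt A}.\tag{3}$$
The roots of $p$ are positive, so its coefficients alternate in sign. Hence $\|c\|_1=|p(-1)|\le\mathsf T_r(5)\le10^r$.

**Construction.** Suppose first that unlimited new observations are available. Start with $X^0=(Y_1,\dots,Y_n)$. For $i=1,\dots,j$, draw $l_i$ with probabilities $|c_l|/\|c\|_1$, generate $X^i$ from $X^{i-1}$ by the kernel $U^{l_i}$, and draw $D_i$ from $\varphi(X^i)$. Set
$$W=\prod_{i=1}^j\|c\|_1\operatorname{sign}(c_{l_i}),\qquad\hat H=\Gamma(D_1,\dots,D_j).$$
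Let $\mathsf M_d$ denote multiplication by $\varphi_d$, an operator of norm at most one. The Markov property gives
$$\mathbb E\big[W\,\mathbb I\{D_1=d_1,\dots,D_j=d_j\}\mid X^0\big]=(Q\mathsf M_{d_1}Q\mathsf M_{d_2}\cdots Q\mathsf M_{d_j}1)(X^0).$$
Replace the copies of $Q$ by $\mathbb E_P$ one at a time. By (3), the right side is within $2je^{-2\sqrt A}$ of $\prod_i\pi_{d_i}(P)$ in $L^2$. Summing over the $M^j$ sequences contributes at most $\delta$ to the bound in the lemma. The error of $\Gamma$ contributes at most $2\delta$.

**Limiting the new observations.** The kernel $U^l$ replaces each coordinate with probability $1-(1-s)^l\le\zeta$. The number of new observations used is thus stochastically at most $\mathrm{Bin}(jn,\zeta)$, which has mean $h/8$. It exceeds $h$ with probability at most $(e/8)^h\le e^{-h}$.

On that event, set $W=0$. This changes the bound by at most $10^{rj}e^{-h}$. Since $rj=O(n/h)$, for large $C_0$ and $h\ge C_0\sqrt n$ this change is at most $\delta$, and $|W|\le10^{rj}\le e^{C_0n/h}$. ∎

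## Appendix B: Proof of Lemma 2

Set $\zeta=h/(8n)$ and $r=4/(\zeta\delta^2)$. Take $C_0=32/\delta^2$, so that $r=C_0n/h$, $e^{-r}\le\delta$, and $24n/h^2\le\delta$.

**Construction.** Let $B=\lceil(n+h/2)/\delta\rceil$ and $p=(n+h/2)/B\le\delta$. Consider $B$ slots, each occupied independently with probability $p$. Fill the occupied slots with $Y_1,Y_2,\dots$ in order, temporarily allowing unlimited observations. The slot contents $Z=(Z_1,\dots,Z_B)$ are i.i.d. Let $m$ be the number of occupied slots.

Thin $Z$ by emptying each occupied slot independently with probability $\zeta$. Give the thinned sample a score equal to the average of $\varphi_d$ over its subsets of size $n$, or zero if it has fewer than $n$ observations. Let $G_d(Z)$ be the expected score over the thinning, and define
$$F_d(Z)=\{1+r^{-1}\log G_d(Z)\}_+ .$$
The thinned sample size is binomial with mean between $n+h/4$ and $3n/2$. By Chebyshev's inequality, it is below $n$ with probability at most $24n/h^2$. Concavity of the logarithm on $[e^{-r},1]$ gives $F_d\ge G_d-e^{-r}$. Therefore
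$$\mathbb EF_d\ge\pi_d(P)-2\delta.\tag{4}$$

**Near-monotonicity.** Let $z^{-i}$ denote $z$ with slot $i$ emptied. We claim that, for every $z$,
$$\sum_i\{F_d(z^{-i})-F_d(z)\}_+^2\le\delta^2.\tag{5}$$
We have $G_d(z)\ge\zeta G_d(z^{-i})$. The sum thus vanishes unless $G_d(z)\ge\zeta e^{-r}$, which we now assume.

Reweight the thinning distribution by the score divided by $G_d(z)$. The relative entropy of the reweighted distribution with respect to the original is at most $\log\{1/G_d(z)\}\le r+\log(1/\zeta)\le2r$. Under the reweighted distribution, an occupied slot $i$ is emptied with probability $\zeta e^{u_i}$, where $u_i=\log\{G_d(z^{-i})/G_d(z)\}$.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. For $u\ge0$, the Bernoulli relative entropy satisfies
$$\operatorname{kl}(\zeta e^u\,\|\,\zeta)\ge\zeta(ue^u-e^u+1)\ge\zeta u^2/2 .$$
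Hence $\sum_i(u_i)_+^2\le4r/\zeta$. Each positive difference in (5) is at most $u_i/r$. The sum is therefore at most $4/(\zeta r)=\delta^2$.

**Covariance.** Define
$$a_i=\mathbb E[F_d(Z)-F_d(Z^{-i})\mid Z_1,\dots,Z_i],\qquad\bar a_i=\mathbb E[a_i\mid Z_1,\dots,Z_{i-1}],$$
and define $b_i,\bar b_i$ in the same way from $F_e$. Write $\|a\|^2=\sum_i\mathbb Ea_i^2$.

Since $F_d(Z^{-i})$ does not depend on $Z_i$, the martingale differences of $F_d$ are $a_i-\bar a_i$. Since $a_i=0$ when slot $i$ is empty, the Cauchy–Schwarz inequality gives $\|\bar a\|^2\le p\|a\|^2$. Thus
$$\tfrac14\ge\operatorname{Var}F_d=\|a\|^2-\|\bar a\|^2\ge\tfrac12\|a\|^2 .$$
By (5) and Jensen's inequality, the negative parts satisfy $\|a_-\|\le\delta$. The same bounds hold for $b$. Consequently,
$$\operatorname{Cov}(F_d,F_e)=\sum_i\mathbb E(a_ib_i-\bar a_i\bar b_i)\ge-\|a_-\|\|b\|-\|a\|\|b_-\|-p\|a\|\|b\|\ge-2\delta .$$
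With (4), this gives $\mathbb E[F_dF_e]\ge\pi_d\pi_e-6\delta$.

**Truncation.** Reset every $F_d$ to zero if $m>n+h$. This event has probability at most $6n/h^2\le\delta$, which proves (c).

If $n\le m\le n+h$, let $g_d$ be the average of $\varphi_d$ over the size-$n$ subsets of $Y_1,\dots,Y_m$. Otherwise, let $g_d=\varphi_d(Y_1,\dots,Y_n)$. Part (a) holds because $m$ is independent of the observations. If $F_d>0$, then $n\le m\le n+h$ and $G_d>e^{-r}$. By symmetry, $G_d$ equals $g_d$ times the probability that at least $n$ observations survive the thinning. This proves (b). ∎

## Appendix C: Proofs of Theorem 1 and Its Corollaries

**Theorem 1.** Let $\delta=\kappa\varepsilon/(11M^2)$, and let $C_0$ serve in both lemmas. Suppose first that $C_0\sqrt n\le h\le n$, and run Algorithm 1 with any
$$0<\lambda_0\le M^{-1}e^{-2C_0n/h}.$$
The corrections in (1) sum to zero over $d$. The correction for $d$ vanishes if $F_d=0$. Otherwise, its magnitude is at most $\lambda_0M|W|\le e^{-C_0n/h}\le g_d$. Thus (1) defines a probability vector.

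Fix $P$, write $H=H(P)$, and take $d\ne H$. The correction for $d$ equals
$$\lambda_0\sum_eW\,\mathbb I\{\hat H=e\}\,\chi_e,\qquad\chi_e=F_d\Big(\mathbb I\{e=d\}\sum_{e'}F_{e'}-F_e\Big).$$
Here $|\chi_e|\le M$ and $\chi_H=-F_dF_H$. Given $Y_1,\dots,Y_n$, the pair $(W,\hat H)$ is independent of the $\chi_e$. Lemmas 1 and 2 therefore give
$$\mathbb E\psi_d\le\pi_d-\lambda_0\mathbb E[F_dF_H]+4M\lambda_0\delta\le(1-\kappa\lambda_0)\pi_d+11M\lambda_0\delta .$$
Multiplying by $L(P,d)$ and summing over $d\ne H$ proves the risk bound with $\lambda=\kappa\lambda_0$.

For general $N\ge n+C\sqrt n$, put $h=\lfloor(N-n)/3\rfloor$ and $n'=\max\{n,h\}$. Regard $\varphi$ as a rule at sample size $n'$ that ignores surplus observations. For large $C$, we have
$$n'+2h\le N,\qquad C_0\sqrt{n'}\le h\le n',\qquad n'/h\le4N/(N-n).$$
Applying the preceding argument at $n'$, the choice $\lambda=\exp\{-CN/(N-n)\}$ is permitted once $C\ge8C_0+\log(M/\kappa)$. ∎

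**Corollary 1.** Apply Theorem 1 with $\varepsilon=\min\{q,\beta\}/2$, averaging over $\Psi$ if required. The two risks become at most $q-\lambda\varepsilon$ and $\beta-\lambda\varepsilon$. The factor $\varepsilon$ is absorbed by enlarging $C$. ∎

**Corollary 2.** Let $\kappa=(1-\alpha-\beta)/2$ and $\varepsilon=\min\{\alpha,\beta\}/2$. For each $\beta'\in(\beta,\beta+\kappa)$, some level-$\alpha$ test at sample size $n$ has worst-case power at least $1-\beta'$. This test is $\kappa$-informative. Theorem 1 gives a level-$\alpha$ test at sample size $N$ with type II error at most $\beta'-\lambda\varepsilon$. Since $\lambda$ does not depend on $\beta'$, we may let $\beta'\downarrow\beta$ and enlarge $C$. ∎

## Appendix D: Proof of Theorem 2

**The model.** Partition a circle of circumference one into consecutive intervals $I_0,\dots,I_n$ with lengths $|I_k|=2^{-n}\binom nk\le n^{-1/2}$. For an arc $\mathcal A$, put $\tau_k=|\mathcal A\cap I_k|/|I_k|\in[0,1]$.

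A scenario consists of an arc and an array of *shares* $\sigma_{k,l,i}\in\mathbb R/2\mathbb Z$, indexed by $0\le k\le n$, $l\ge1$, and $1\le i\le n$. The shares satisfy
$$\sum_{i=1}^n\sigma_{k,l,i}=\tau_k\pmod2\qquad\text{for all }k,l.\tag{6}$$
The arc has length $\alpha$ in null scenarios and $1-\beta$ in alternative scenarios.

An observation first reports a fair random bit. Independently for each $(k,l)$, it then reports a uniformly chosen index $i$ and the share $\sigma_{k,l,i}$. The index is chosen from $\{1,\dots,k\}$ if the bit is one and from $\{k+1,\dots,n\}$ if it is zero. Nothing is reported for $(k,l)$ when the relevant set is empty.

Under $\Psi_0$ and $\Psi_1$, the arc is rotated uniformly. Given the arc, the share vectors are independent over $(k,l)$ and uniform subject to (6). Any proper subset of such a vector consists of independent uniform variables, whatever the value of $\tau_k$.

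**Part (a).** Suppose that $k$ of the $n$ bits equal one. For each $l$, the $n$ indices reported for $(k,l)$ are all distinct with a fixed positive probability, independently over $l$. This occurs for some $l$ almost surely, and (6) then reveals $\tau_k$. Reject with probability $\tau_k$. In every scenario, the rejection probability is $\sum_k|I_k|\tau_k=|\mathcal A|$.

**Part (b).** Let $N=n+h$. Condition on all bits and indices, whose distribution does not depend on the scenario. Suppose that $m$ bits equal one.

If $k>m$ or $n-k>N-m$, then at least one share is missing for every $l$. The shares seen for such $k$ are uniform and independent of the arc and of all other shares. The data therefore depend on the arc only through its intersection with the window
$$\mathcal W=\bigcup_{k=\max\{0,m-h\}}^{\min\{n,m\}}I_k ,$$
and they do so through the same kernel under both hypotheses. The window has length $\omega\le(h+1)/\sqrt n\le\min\{\alpha,\beta\}$.

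Under either hypothesis, both the arc and its complement have length at least $\omega$. Almost surely, at most one endpoint lies in $\mathcal W$, and its position and orientation determine $\mathcal A\cap\mathcal W$. Each endpoint is uniform on the circle. The two distributions of $\mathcal A\cap\mathcal W$ thus agree on the event that the window is partly covered.

The window is fully covered with probability $|\mathcal A|-\omega$ and uncovered with probability $1-|\mathcal A|-\omega$. The total variation distance between the two distributions is therefore $1-\beta-\alpha$. Averaged power cannot exceed averaged size by more than this amount. ∎

## Appendix E: Proof of Theorem 3

Implied constants depend only on $\alpha$ and $\beta$, and $\eta$ is sufficiently small throughout. Put $t=1+\eta\le2$. At sample size $n$, the sample mean has distribution $\mathcal N(\theta,I)$. By sufficiency and the addition of independent noise, any test with $N\le tn$ can be reproduced from one draw of $\mathcal N(\theta,I/t)$. It suffices to prove (b) for that experiment.

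Let $\Lambda_0=-\log(1-\alpha)$ and $\Lambda_1=-\log\beta$, so that $\Lambda_1>\Lambda_0$. Define
$$A=\frac{16\Lambda_1}{\Lambda_0},\quad k=\lfloor(200A^2\eta)^{-1/4}\rfloor,\quad R=2Ak^{5/2},\quad x_0=\eta R,\quad\epsilon=e^{-k/6}.$$
Then $\eta R^2\le k/50$. The test in (a) uses the threshold $x_0$. Its rejection probability is $1-e^{-\Lambda(\theta)}$, where
$$\Lambda(\theta)=-\sum_{i=1}^J\log\Phi(x_0-\theta_i)$$
and $\Phi$ is the standard normal distribution function. Part (a) holds for any $\Theta_0\subset\{\Lambda\le\Lambda_0\}$ and $\Theta_1\subset\{\Lambda\ge\Lambda_1\}$.

**Step 1: a flat exponential sum.** For $0\le j\le k$, let $\mu_j=\sqrt k\,(1+Aj^2)\le R$. Put $\ell_0=1$ and, for $j\ge1$,
$$\ell_j=-\prod_{1\le i\le k,\ i\ne j}\frac{i^2}{i^2-j^2},\qquad\text{so that}\qquad|\ell_j|=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2 .$$
The sum $F(y)=\sum_{j=0}^k\ell_je^{-\mu_jy}$ is the error at $\mu_0$ when $\mu\mapsto e^{-\mu y}$ is interpolated at $\mu_1,\dots,\mu_k$. The Lagrange remainder formula gives $F(y)=k!\,(A\sqrt k\,y)^ke^{-\xi y}$ for some $\xi\in[0,R]$. Using $k!\le k^k$ and $(u/k)^k\le e^{u-k}$, we obtain
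$$F(y)\ge0\ \text{ for }y\ge0,\qquad|F(y)|\le e^{-k+2R|y|}\ \text{ for all }y.\tag{7}$$

**Step 2: a signed normal mixture.** Let $f_\mu$ be the density of $\mathcal N(-\mu,1/t)$. For $b>0$, define
$$v_j=b\,\ell_j\sqrt{2\pi/t}\;e^{t\mu_j^2/2},\qquad D(x)=\sum_jv_jf_{\mu_j}(x)=b\,e^{-tx^2/2}F(tx),$$
and let $c_j=v_j\Phi(-\mu_j-x_0)$. Since $x_0\ge\eta\mu_j$, the Mills ratio bound gives $|c_j|\le2b/\mu_j$. Hence
$$\sum_{j\ge1}|c_j|\le\frac{4b}{A\sqrt k}.$$
Also $c_0=\{1+o(1)\}b/\sqrt k$, because $\eta k\to0$ and $x_0\sqrt k\to0$. As $A\ge16$, it follows that $\sum_jc_j\ge b/(2\sqrt k)$. We may therefore choose $b$ so that
$$\sum_jc_j=\Lambda_1-\Lambda_0+4\epsilon.\tag{8}$$
Then $b\le2\Lambda_1\sqrt k$, and the sum $c^-=\sum_j(c_j)_-$ of the negative parts is at most $\Lambda_0/2$.

Let $\Delta=\int_0^\infty D$, and let $X\sim\mathcal N(x_0,1-1/t)$. Normal convolution gives $\sum_jc_j=\mathbb E\int_X^\infty D$. By (7),
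$$\Big|\sum_jc_j-\Delta\Big|\le b\,e^{-k}\,\mathbb Ee^{4R|X|}\le2b\,e^{-k+12\eta R^2}=O(\epsilon^3).$$
With (8), this yields
$$e^{-\Delta}=\frac{\beta}{1-\alpha}+O(\epsilon).\tag{9}$$

**Step 3: the design distributions.** Put $a=5R$ and
$$J=\Big\lceil\frac{\Lambda_0-2\epsilon-c^-}{\Phi(-a-x_0)}\Big\rceil .$$
Then $J\ge(\Lambda_0/4)e^{a^2/2}$ and $\log J=O(R^2)=O(\eta^{-5/4})$. Since $\sum_j|v_j|=O(k^{3/2}e^{R^2})$,
$$J^{-1}\Big(1+\sum_j|v_j|\Big)^2=O(e^{-k}).\tag{10}$$

Define $\tilde\Psi_0$ and $\tilde\Psi_1$ to have i.i.d. coordinates. A coordinate equals $-\mu_j$ with probability $(v_j)_-/J$ under $\tilde\Psi_0$ and $(v_j)_+/J$ under $\tilde\Psi_1$. Otherwise it equals $-a$, which by (10) happens with probability at least $1/2$.

For $z\ge\sqrt k$, we have $\Phi(-z)\le\epsilon^3$ and $-\log\Phi(z)=\Phi(-z)\{1+O(\epsilon^3)\}$. By (8), (10), and the choice of $J$, the mean of $\Lambda(\theta)$ is
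$$\Lambda_0-2\epsilon+O(\epsilon^3)\ \text{ under }\tilde\Psi_0,\qquad\Lambda_1+2\epsilon+O(\epsilon^3)\ \text{ under }\tilde\Psi_1 .$$
Its summands are independent, nonnegative, and $O(\epsilon^3)$, so its variance is $O(\epsilon^3)$.

Let $\Psi_0$ be $\tilde\Psi_0$ conditioned on $\{\Lambda\le\Lambda_0\}$, and let $\Psi_1$ be $\tilde\Psi_1$ conditioned on $\{\Lambda\ge\Lambda_1\}$. By Chebyshev's inequality, each conditioning changes the distribution by $O(\epsilon)$ in total variation. We take $\Theta_0$ and $\Theta_1$ to be their finite supports, so (a) holds.

**Step 4: comparison at the larger sample size.** Under $\tilde\Psi_i$, a draw from $\mathcal N(\theta,I/t)$ has a product density $q_i^{\otimes J}$. With $v=\sum_jv_j$, we have
$$q_1-q_0=\frac{D-vf_a}{J},\qquad q_1\ge\frac{f_a}2 .$$
Define $q^*=q_0+J^{-1}D\,\mathbb I\{x>0\}$. By (7), $q^*\ge q_0$, and its integral is $1+\Delta/J$. Moreover,
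$$J\int(\sqrt{q^*}-\sqrt{q_1})^2\le J\int\frac{(q^*-q_1)^2}{q_1}\le\frac4J\Big(v^2+\int_{-\infty}^0\frac{D^2}{f_a}\Big).\tag{11}$$
From (7) and $a=5R$,
$$\int_{-\infty}^0\frac{D^2}{f_a}\le3b^2e^{-2k+ta^2/2}\int_{-\infty}^0e^{-tR|x|}\,dx\le3b^2e^{-2k+ta^2/2}.$$
Since $J\ge(\Lambda_0/4)e^{a^2/2}$ and $\eta a^2/2\le k/4$, this bound and (10) show that (11) is $O(e^{-k})$.

Let $\tilde q=q^*/(1+\Delta/J)$. Then $J\int(\sqrt{\tilde q}-\sqrt{q^*})^2\le\Delta^2/J=O(e^{-k})$. Squared Hellinger distance is subadditive over products, so $\tilde q^{\otimes J}$ and $q_1^{\otimes J}$ are within $O(e^{-k/2})$ in total variation. We also have the pointwise inequality
$$\tilde q^{\otimes J}\ge(1+\Delta/J)^{-J}q_0^{\otimes J}\ge e^{-\Delta}q_0^{\otimes J}.$$

A test with $\Psi_0$-averaged size at most $\alpha$ accepts with probability at least $1-\alpha-O(\epsilon)$ under $q_0^{\otimes J}$. By the last display and (9), its $\Psi_1$-averaged acceptance probability is at least
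$$e^{-\Delta}(1-\alpha)-O(\epsilon)=\beta-O(\epsilon).$$
Since $\epsilon=e^{-k/6}$ and $k$ is of order $\eta^{-1/4}$, part (b) follows. ∎
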